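# Online Learning in Known Markov Decision Processes: The Price of Computational Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in loop-free Markov decision processes (MDPs) with $d$ state-action pairs, a known transition table and arbitrarily changing costs. Polynomial-time learners are known to match the regret of the hardest MDP of each size. We ask whether they can match the optimal regret of the MDP they are actually given. Under full information they can, up to a factor $O(\sqrt{\ln d})$. Under bandit information they cannot. Unless 3-SAT has subexponential randomized algorithms, every polynomial-time learner needs $d^{\Omega(1)}$ episodes on some MDPs of constant depth that can be learned in a *constant* number of episodes. Assuming only $\mathrm{NP}\ne\mathrm{RP}$, such a learner needs $d^{1-\delta}$ episodes where $d^{1/2+\delta}$ suffice, and on deeper MDPs its regret exceeds the optimum by a factor polynomial in $d$. Thus regret and computation conflict even when the model is tabular and known, and planning takes linear time.

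## 1. Introduction

A learner repeatedly crosses a loop-free MDP $M$ with $L$ layers and $d$ state-action pairs. The transition probabilities are rational numbers listed in a table that the learner knows. Before episode $t$ it selects a Markov policy $\pi_t$, possibly at random. It then pays $\ell_t(x,a)\in[0,1]$ at each pair it visits. The cost functions are arbitrary but fixed in advance. Under *full information* all of $\ell_t$ is revealed after the episode. Under *bandit information*, our default, only the costs paid are revealed.

Let $\mu^\pi$ be the vector of visit probabilities of $\pi$, and let $K$ be the polytope of these vectors. The regret of a learner $\mathsf A$ and the optimal regret of $M$ are

$$R_T(\mathsf A,M)=\sup_{\ell_1,\dots,\ell_T}\Big\{\mathbb E\sum_{t=1}^T\langle\ell_t,\mu^{\pi_t}\rangle-\min_{\mu\in K}\sum_{t=1}^T\langle\ell_t,\mu\rangle\Big\},\qquad R_T^*(M)=\inf_{\mathsf A}R_T(\mathsf A,M).$$

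A learner is *efficient* if it is a single randomized algorithm that receives the table and $T$, and runs in time polynomial in $T$ and the size of the table.

Zimin & Neu (2013) and Dick, György & Szepesvári (2014) obtained regret $\tilde O(\sqrt{LdT})$ by mirror descent over $K$. This is nearly optimal for the hardest MDP of a given size. Dick et al. also accounted for the running time. Their method was slower than that of Neu et al. (2010), and they asked whether the conflict between regret and computation is inherent. For worst-case bandit bounds it has since largely disappeared: Li & Tsuchiya (2026) attain the same rate by local policy updates when the number of actions is at least of order $L$.

However, a learner that knows $M$ should aim for $R_T^*(M)$, which can be far below the worst case. The bound of Neu et al. (2010) already depends on visit probabilities, and those of Eldowa et al. (2024) adapt to the overlap between explicitly listed policies. We show that for this benchmark the conflict is inherent. The table summarizes our separations. "Episodes" counts how long it takes until the regret stays below $\epsilon LT$, for a small constant $\epsilon$.

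| | Assumption | Layers | Unrestricted learner | Efficient learner |
|---|---|---|---|---|
| Theorem 9 | 3-SAT is not subexponential | constant | $O(1)$ episodes | $d^{\Omega(1)}$ episodes |
| Theorem 10 | $\mathrm{NP}\ne\mathrm{RP}$ | constant | $d^{1/2+\delta}$ episodes | $d^{1-\delta}$ episodes |
| Theorem 11 | $\mathrm{NP}\ne\mathrm{RP}$ | polynomial | regret $R_T^*$ | regret $d^{1/40}R_T^*$ |

Gaps between statistical and computational sample complexity go back to Decatur et al. (1999). In sequential problems, hardness of learning has been shown using exponentially many states (Kane et al., 2022), exponentially many actions (Brukhim et al., 2025), adversarial transitions (Abbasi-Yadkori et al., 2013) or robust hypothesis classes (Kosoy & Pathak, 2026). Boone & Maillard (2025) show that the asymptotic regret constant under unknown transitions is hard to compute. Gatmiry et al. (2024) attain the optimal rate of a given full-information problem in time exponential in the dimension. Our separations use only an explicit, fixed and known table, and they concern attaining the optimal regret rather than computing its value.

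Section 2 embeds a simpler game in an MDP, and Section 3 builds three such games from Boolean formulas. Sections 4 and 5 treat full and bandit information. All proofs are in the appendix.

## 2. Outcome Games as Online Markov Decision Processes

A *front* is a layered MDP with $L_0$ layers whose last transition produces an *outcome* $\omega$ from a finite set. Short paths are padded. In the *outcome game* $G$ on a front, the learner selects a policy, sees its path and outcome $\omega_t$, and receives a reward $r_t(\omega_t)\in[0,1]$. The reward functions are fixed in advance. We define $R_T(\mathsf A,G)$ and $R_T^*(G)$ as above.

Let $M(G,H)$ be the MDP obtained by attaching to each outcome its own path of $H$ single-action states. It has $L=L_0+H$ layers. A learner for this MDP plays $G$ if we charge nothing in the front and $1-r_t(\omega)$ at every state on the path of $\omega$.

**Lemma 1.** *For $M=M(G,H)$, we have $R_T^*(M)\le HR_T^*(G)+L_0T$ and $R_T(\mathsf A,M)\ge HR_T(\mathsf A,G)$.*

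We use the following form of the standard mirror descent guarantee.

**Lemma 2.** *Let $Q$ be a compact convex set of distributions on a finite set $\Sigma$. In round $t$ the learner picks $\nu_t\in Q$ and sees $\omega_t\sim\nu_t$ together with a reward in $[0,1]$ of conditional mean $r_t(\omega_t)$, where $r_t$ is determined by the past. Some strategy guarantees*

$$\mathbb E\sum_{t=1}^T\langle r_t,\nu-\nu_t\rangle\le3\sqrt{|\Sigma|T\ln|\Sigma|}\qquad\text{for every fixed }\nu\in Q.$$

*This also holds if an independent fair coin withholds the feedback in each round.*

Our outcomes will consist of a *position* $u$ and a *sign* $\sigma\in\{\pm1\}$. The law of $u$ does not depend on the policy, so a policy is summarized by its mean signs $y_u=\mathbb E[\sigma\mid u]$. Write $\|y\|=\mathbb E_u|y_u|$.

For a sign vector $v$ and $\varepsilon\in(0,1]$, the *$(v,\varepsilon)$-rewards* are independent Bernoulli variables with means $(1+\varepsilon\sigma v_u)/2$. Under them a policy has expected reward

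$$\tfrac12+\tfrac{\varepsilon}{2}\,\mathbb E_u[v_uy_u].\tag{1}$$

## 3. Outcome Games that Encode Formulas

A *formula of size $n$* is a 3-CNF with at most $n$ variables and at most $n$ clauses. All draws made by nature are uniform unless stated otherwise.

### 3.1. A Game with Few Essentially Different Policies

We rely on the smooth, strong and canonical PCP of Paradise (2021). It produces a list of constraints on $\pm1$ variables. Each constraint has $q$ *slots*, and each slot holds a variable. Let $\mathrm{rej}(x)$ be the fraction of constraints violated by an assignment $x$. Let $\mathrm{dist}(x,w)$ be the probability that $x$ and $w$ differ at a random slot of a random constraint. By smoothness this is the relative Hamming distance, up to a constant factor.

**Theorem 3** (Paradise, 2021). *There are constants $q$ and $\rho\in(0,1]$, and a polynomial-time map from formulas $\varphi$ to lists of constraints, with two properties. If $\varphi$ is unsatisfiable, then $\mathrm{rej}(x)\ge\rho$ for all $x$. If $\varphi$ is uniquely satisfiable, then some $w$ satisfies all constraints, and $\mathrm{rej}(x)\ge\rho\,\mathrm{dist}(x,w)$ for all $x$.*

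We may assume that each constraint is satisfiable on its own, since otherwise $\varphi$ is visibly unsatisfiable. An *answer* to a constraint is a satisfying assignment to its slots. For constants $J$ and $s$, the game $G_\varphi$ has the following two-layer front.

1. Nature draws independent constraints $C_1,\dots,C_s$.
2. The learner sees them and chooses answers $a_1,\dots,a_s$.
3. Nature draws a scale $j\in[J]$ and sets $h=J^{2j}$. It draws distinct indices $i_1,\dots,i_h\in[s]$, one slot of each $C_{i_l}$, and a subset $S\subseteq[h]$.

Let $z_l$ be the variable in the $l$th selected slot, and let $\alpha_l$ be the value answered there. The outcome is

$$u=\big(j,(i_l,z_l)_{l\le h},S\big),\qquad \sigma=\prod_{l\in S}\alpha_l.$$

If $\varphi$ is uniquely satisfiable, its *key* is the vector $v_u=\prod_{l\in S}w_{z_l}$. Answering according to $w$ gives $y=v$.

**Proposition 4.** *Let $J$ be large enough, and let $s$ be large enough given $J$. If $\varphi$ is unsatisfiable, every policy has $\|y\|\le1/J$. If $\varphi$ is uniquely satisfiable, then for every policy there is $\theta\in[0,1]^J$ such that*

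$$\mathbb E_u\big|y_u-\theta_{j(u)}v_u\big|\le5/J.$$

So a constant number of parameters approximately describes each of the exponentially many policies. The proof reveals one variable at a time, in the manner of Feige & Kilian (2000). We use many scales because answers with error rate near $1/h$ escape the argument, and this happens at only one scale.

### 3.2. Games with Many Regions

Let $n$ range over large powers of two, and let $b$ and $T$ be polynomial in $n$. A list $\Phi=(\varphi_1,\dots,\varphi_b)$ of formulas of size $n$ is *admissible* if exactly one of them, $\varphi_{i^*}$, is satisfiable.

Consider games $G_\Phi$, constructible in polynomial time, with outcomes $(i,u,\sigma)$. We call $i\in[b]$ the *region*, and require that the law of $u$ given $i$ does not depend on the policy. Region $i$ is given $(v_i,\varepsilon)$-rewards, for a known $\varepsilon$. Its *tape* is a sequence of pairs $(u,\xi)$, i.i.d. given $v_i$, in which $u$ is a random position and $\xi\in\{\pm1\}$ has mean $\varepsilon v_{i,u}$.

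Put $m=8T/b$. The family is *hiding with margin $\Gamma$* if each region has an efficiently samplable *decoy* distribution of sign vectors and, for every admissible $\Phi$, region $i^*$ has a *key* distribution, such that:

- **(a)** The laws of the first $m$ entries of tape $i^*$ under a random key and under a random decoy are within $1/8$ in total variation.
- **(b)** If $v_{i^*}$ is a random key and the other $v_i$ are independent decoys, then any learner with $R_T(\mathsf A,G_\Phi)\le\Gamma$ visits region $i^*$ more than $m$ times with probability at least $5/8$.

**Lemma 5.** *Suppose that $\mathrm{NP}\ne\mathrm{RP}$ and that the family is hiding with margin $\Gamma$. For every efficient learner there are infinitely many $n$ for which some admissible $\Phi$ has $R_T(\mathsf A,G_\Phi)>\Gamma$.*

The proof prunes lists of partial assignments, as in work on membership-comparable sets (Ogihara, 1995). In both constructions below, (a) comes from secret sharing (Shamir, 1979), used as in zero-knowledge PCPs (Kilian et al., 1997).

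### 3.3. Regions from Label Cover

Fix an integer $H\ge10$. The PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998) give the following polynomial-time reduction. A formula of size $n$ is mapped to a left-regular bipartite graph with constant left degree and at most $n^C$ edges, where $C$ depends only on $H$. The label sets have constant size. Each edge $e$ carries a map $\psi_e$ from left labels to right labels, and a labeling satisfies $e$ if it respects this map. A satisfiable formula yields a labeling that satisfies all edges. Otherwise no labeling satisfies more than a fraction $1/(2H^2)$ of them.

Fix an integer $k\ge2$ and let $b=n^k$. Embed the right labels in a field $\mathbb F$ of characteristic two and constant size at least $2kH^2$. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. The front has two layers.

1. The learner chooses a region $i$. Nature draws one of $b$ copies of the graph of $\varphi_i$, and a left vertex in it.
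2. The learner chooses a label $\lambda$. For each incident edge $e$ it also chooses a polynomial $f_e$ over $\mathbb F$ of degree at most $k$, whose coefficient of $X^k$ is $\psi_e(\lambda)$.
3. Nature draws an incident edge $e$ and $z,z'\in\mathbb F$. The position consists of the copy, the right endpoint of $e$, $z$ and $z'$. The sign is $\chi(z'f_e(z))$.

**Proposition 6.** *For admissible $\Phi$ and all $T$,*

$$R_T^*(G_\Phi)\le T/H+O\big(\sqrt{n^{k+C}\,T\ln n}\big).$$

*At $T=n^{2k-1}$ the family is hiding with margin $T/8$.*

### 3.4. Regions from Euclidean Balls

In the previous game the unrestricted learner ignores the choices inside unsatisfiable regions, at a loss linear in $T$. For a polynomial gap in regret it must handle them at a lower cost. We therefore give these regions a shape whose best value is easier to estimate than its best policy. Set

$$\kappa=n^{64},\quad c=\kappa^4,\quad N=\kappa^8,\quad b=H=cN,\quad T=\kappa^{38},\quad k=512,\quad\gamma=\frac1{kn^2}.$$

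Each region has $b$ positions, split into $c$ *groups* of size $N$. With probability $1/2$ an episode is *free*, and nature draws one of the $2b^2$ outcomes. Otherwise it is *controlled*, and the learner chooses a region $i$ and one of two gadgets.

**The ball gadget.** Nature draws a group and descends a complete binary tree whose leaves are its $N$ positions. The state carries a flag, initially on. At an internal node with the flag on, the learner chooses $\alpha_0\in\{0,1/H,\dots,1\}$. Let $\alpha_1$ be the largest multiple of $1/H$ with $\alpha_0^2+\alpha_1^2\le1$. Nature draws a child $e\in\{0,1\}$ and keeps the flag on with probability $\alpha_e$. At a leaf the learner chooses the sign if the flag is on, and nature draws it otherwise. This follows the tree decomposition of the ball used by Ben-Tal & Nemirovski (2001).

**The formula gadget.** Pad $\varphi_i$ to exactly $n$ variables and $n$ clauses. Split each group into *blocks* of $nk$ positions, with $k$ positions per variable. A variable is represented by $k$ signs, its *shares*, whose product is its value.

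Nature draws a block and a clause, and the learner chooses a literal of the clause. Nature then draws a variable, and the learner chooses its shares. These must make the chosen literal true if the literal is on that variable. Finally nature draws one of the $k$ positions, and a sign whose mean is $(1+\gamma)/\sqrt N$ times the share at that position.

**Proposition 7.** *For admissible $\Phi$, we have $R_T^*(G_\Phi)=O(\kappa^{26}\ln n)$. The family is hiding with margin $\Omega(\kappa^{27}/n^3)$.*

The upper bound uses two known ideas. A norm is easier to estimate than a vector (Bickel & Ritov, 1988; see Kong et al., 2020, for bandits). Also, following the better of two sampled experts can reduce regret sharply (Bhaskara et al., 2023).

## 4. Learning under Full Information

With full information, standard tools already show that efficiency costs almost nothing. Let $\Delta$ be the $\ell_1$-diameter of $K$, and let $d\ge3$.

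**Theorem 8** (Full information). *Every learner has regret at least $\Delta\sqrt{T/32}$. One efficient learner has regret $O(\Delta\sqrt{T\ln d})$ on every $M$.*

The separations below are therefore due to the feedback, and not to the cost of optimizing over $K$.

## 5. Learning under Bandit Information

Our first separation uses a weak form of the randomized exponential time hypothesis.

**Assumption (S).** For some $\beta_0>0$, no randomized algorithm decides satisfiability of formulas of size $n$ in time $2^{O(n^{\beta_0})}$.

**Theorem 9** (Constant versus polynomial). *Assume (S). For every $\epsilon>0$ there are constants $L$, $T_0$ and $\beta>0$ such that, for every efficient learner $\mathsf A$, arbitrarily large MDPs $M$ with $L$ layers satisfy*

$$R_T^*(M)\le\epsilon LT\ \text{ for all }T\ge T_0,\qquad R_T(\mathsf A,M)\ge LT/10\ \text{ for all }T\le d^\beta.$$

Up to accuracy $\epsilon$, these MDPs are bandit problems with a constant number of arms, whatever the costs. Hence the number of episodes needed by an efficient learner cannot be bounded by any function of the optimal number, even with an extra factor $d^{o(1)}$.

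**Theorem 10** (A nearly linear lower bound). *Assume $\mathrm{NP}\ne\mathrm{RP}$. For all $\epsilon,\delta>0$ there is a constant $L$ such that, for every efficient learner $\mathsf A$, arbitrarily large MDPs $M$ with $L$ layers satisfy*

$$R_T^*(M)\le\epsilon LT\ \text{ for all }T\ge d^{1/2+\delta},\qquad R_T(\mathsf A,M)\ge LT/10\ \text{ for some }T\ge d^{1-\delta}.$$

Mirror descent reaches regret $\epsilon LT$ after $\tilde O(d/\epsilon^2)$ episodes on any MDP. By Theorem 10 its exponent is optimal among efficient learners, even under the promise that about $\sqrt d$ episodes suffice.

**Theorem 11** (A polynomial gap in regret). *Assume $\mathrm{NP}\ne\mathrm{RP}$. For every efficient learner $\mathsf A$ there are arbitrarily large MDPs $M$ and horizons $d\le T\le d^2$ such that*

$$R_T(\mathsf A,M)> d^{1/40}R_T^*(M).$$

All three upper bounds hold for arbitrary cost sequences. The lower bounds use a cost function that never changes (Theorems 9 and 10) or i.i.d. costs (Theorem 11). The separations therefore also hold for stochastic costs.

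## 6. Conclusions

Viewing an online MDP as online linear optimization yields an efficient learner that is nearly optimal on every MDP under full information. Under bandit information no method does so, given standard complexity assumptions.

Three questions remain. We do not know whether Theorems 9 and 10 can be merged into a separation of $O(1)$ from $d^{1-\delta}$ episodes. The exponent in Theorem 11 is not optimized, and its MDPs are deep and depend on $T$. Finally, our results separate polynomial time from unrestricted computation. They do not decide the finer question of Dick et al., whether linear time suffices for the best worst-case bound under full information.

## A. Proofs

### A.1. Proofs for Section 2

**Proof of Lemma 1.** Given costs on $M$, let $1-r_t(\omega)$ be the average cost along the path of $\omega$. A bandit learner observes $r_t(\omega_t)$. The paths contribute exactly $H$ times the regret in $G$. The front contributes at most $L_0$ per episode, and nothing if its costs vanish. ∎

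**Proof of Lemma 2.** Run entropic mirror descent with exact projections and step size $\eta$, starting at the maximum-entropy point $\nu_1$ of $Q$. Feed it the importance-weighted estimates $\hat\ell_t$ of $1-r_t$. Theorem 2 and Lemma 6 of Dick et al. (2014) bound its regret on these estimates by

$$\frac{D_{\rm KL}(\nu,\nu_1)}{\eta}+\eta\sum_t\sum_\omega\nu_t(\omega)\hat\ell_t(\omega)^2.$$

The divergence is at most $\ln|\Sigma|$. Each inner sum has expectation at most $2|\Sigma|$, allowing for the coin. Take expectations and optimize $\eta$. ∎

### A.2. Proofs for Section 3

#### A.2.1. Proofs for Section 3.1

If $\varphi$ is uniquely satisfiable, let $\mathrm{err}(a)$ be the fraction of slots at which an answer $a$ differs from $w$. If $\varphi$ is unsatisfiable, set $\mathrm{err}(a)=1$. Put $\rho'=\rho/q$.

**Lemma 12.** *Let $C$ be a uniform constraint and $a$ any random answer to it. Draw a uniform slot, with variable $z$ and answered value $\alpha$, and put $\pi_\pm(z)=\mathbb P(\alpha=\pm1\mid z)$. Then*

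$$2\,\mathbb E[\pi_+(z)\pi_-(z)]\ge\rho'\,\mathbb E\,\mathrm{err}(a).$$

*Proof.* Independently draw an assignment $x$ with marginals $\pi_\pm$. Then $\mathbb P(x_z\ne\alpha)=2\mathbb E[\pi_+\pi_-]$. If $x$ violates $C$, it differs from $a$ in some slot. Hence $\mathbb E\,\mathrm{rej}(x)\le2q\,\mathbb E[\pi_+\pi_-]$. In the uniquely satisfiable case, $\mathbb E\,\mathrm{dist}(x,w)=\mathbb E\,\mathrm{err}(a)$. Theorem 3 now gives the claim in both cases. ∎

We also need a standard variance bound. Let $F\in[0,1]$ be a function of independent variables that include $X_1,\dots,X_{s'}$. For a uniform $h$-subset $I$ of $[s']$,

$$\mathbb E_I\,\mathrm{Var}\big(\mathbb E[F\mid X_I]\big)\le h/s'.\tag{2}$$

Indeed, each nonconstant term of the Hoeffding decomposition of $F$ survives the conditioning with probability at most $h/s'$.

**Proof of Proposition 4.** By convexity it suffices to treat deterministic policies. Let $\bar e=\frac1s\sum_i\mathrm{err}(a_i)$, which is a function of $C_1,\dots,C_s$. At scale $j$, with $h=J^{2j}$, call the answers *good* if $\bar e\le1/(Jh)$, *bad* if $\bar e>J/h$, and *intermediate* otherwise. Split $y=y^{\rm good}+y^{\rm int}+y^{\rm bad}$, where for example $y_u^{\rm bad}=\mathbb E[\sigma\mathbb 1\{\text{bad}\}\mid u]$.

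*Intermediate answers.* The intervals $(J^{-2j-1},J^{-2j+1}]$ are disjoint, and $j$ is independent of $\bar e$. Hence $\|y^{\rm int}\|\le1/J$. From now on we condition on $j$.

*Good answers.* Let $\theta_j=\mathbb P(\text{good})$. Given good answers, a union bound shows that $\sigma\ne v_u$ with probability at most $h\bar e\le1/J$. By (2) and Jensen's inequality, $\mathbb E|\mathbb P(\text{good}\mid u)-\theta_j|\le\sqrt{h/s}$. For large $s$ this gives

$$\mathbb E\big|y_u^{\rm good}-\theta_jv_u\big|\le3/J.$$

*Bad answers.* For $0\le l\le h$ define

$$c_l=\mathbb E\sum_{\alpha\in\{\pm1\}^l}\mathbb P\big(\text{bad},\ (\alpha_1,\dots,\alpha_l)=\alpha\ \big|\ i_1,z_1,\dots,i_l,z_l\big)^2.$$

Then $c_0\le1$, and Parseval's identity over $S$ gives $\mathbb E(y_u^{\rm bad})^2=c_h$. We show that $c_l$ contracts.

Condition on the first $l<h$ index-variable pairs, and fix $\alpha$. Let $\mathcal E$ be the event in the definition of $c_l$, and let $p$ be its probability. Under this conditioning the constraints remain independent, and those with unused indices remain uniform.

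For an unused index $i$, put $g(C)=\mathbb P(\mathcal E\mid C_i=C)$ and $\delta_i^2=\mathrm{Var}\,g(C)$. By (2), the average of $\delta_i$ over unused indices is at most $\sqrt{2/s}$. Given $i_{l+1}=i$, let

$$p_\pm(z)=\mathbb P(\mathcal E,\ \alpha_{l+1}=\pm1\mid z_{l+1}=z).$$

Apply Lemma 12 with $a$ distributed as $a_i$ given $\mathcal E$ and $C_i=C$ (arbitrarily if $g(C)=0$). In that experiment, $p_\pm(z)$ is the conditional mean, given $z$, of $g(C)$ times the indicator that the slot is answered $\pm1$. Since $\mathbb E|g-p|\le\delta_i$, we obtain

$$\mathbb E\sum_\pm|p_\pm-p\pi_\pm|\le\delta_i,\qquad \mathbb E[\mathbb 1_{\mathcal E}\,\mathrm{err}(a_i)]\le p\,\mathbb E\,\mathrm{err}(a)+\delta_i.$$

Also $\mathbb E(p_++p_-)^2\le p^2+\delta_i^2$. Therefore

$$\mathbb E[p_+^2+p_-^2]\le p^2-2p^2\,\mathbb E[\pi_+\pi_-]+3\delta_i\le p^2-\rho'p\,\mathbb E[\mathbb 1_{\mathcal E}\,\mathrm{err}(a_i)]+4\delta_i.$$

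On $\mathcal E$, the average error over unused indices is at least $J/h-h/s\ge J/(2h)$. Averaging over $i$, summing over $\alpha$ and removing the conditioning gives

$$c_{l+1}\le\Big(1-\frac{\rho'J}{2h}\Big)c_l+\frac{6\cdot2^l}{\sqrt s}.$$

Thus $c_h\le\exp(-\rho'J/2)+6\cdot2^h/\sqrt s$. Choosing $J$ and then $s$ large makes this at most $1/J^2$ at every scale. Hence $\|y^{\rm bad}\|\le1/J$.

Adding the three bounds proves the uniquely satisfiable case. In the unsatisfiable case all answers are bad. ∎

#### A.2.2. Proofs for Section 3.2

**Proof of Lemma 5.** Suppose that an efficient learner has regret at most $\Gamma$ for all large $n$ and all admissible lists. Simulate it with decoys in every region, and record the regions visited more than $m$ times. There are fewer than $b/8$ of them.

A run can equivalently be generated from the tapes. On entering a region, take the next entry $(u,\xi)$ of its tape. Draw the rest of the path and the sign $\sigma$ conditionally on $u$, and give the reward $(1+\sigma\xi)/2$. Whether region $i^*$ is entered an $(m+1)$th time depends on its tape only through the first $m$ entries. By (a) and (b), the simulation records $i^*$ with probability at least $1/2$.

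Repeat the simulation $n$ times, and keep the regions recorded at least $n/4$ times. At most $b/2$ regions are kept. By Hoeffding's inequality, $i^*$ is among them with probability at least $1-e^{-n/8}$.

Now let $\varphi$ be a uniquely satisfiable formula of size $n/2$. Maintain at most $b/2$ prefixes of assignments, starting with the empty one. Extend each prefix by one bit in both ways, and append each extension to $\varphi$ as unit clauses. Pad the resulting list to length $b$ with unsatisfiable formulas. As long as the correct prefix survives, the list is admissible and can be pruned as above.

This finds the satisfying assignment with high probability in polynomial time. Such an algorithm for uniquely satisfiable formulas implies $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986). ∎

#### A.2.3. Proofs for Section 3.3

**Proof of Proposition 6.** Consider a deterministic policy in a region $i\ne i^*$. Draw a copy, an edge $e$, and a conditionally independent edge $e'$ with the same right endpoint. Averaging over $z'$ gives $\mathbb E_uy_u^2=\mathbb P(f_e(z)=f_{e'}(z))$.

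The coefficients of $X^k$ in $f_e$ and $f_{e'}$ agree with probability at most $1/(2H^2)$. Indeed, this probability is the expected fraction of satisfied edges when each right vertex takes the label projected along a random incident edge. If the coefficients differ, the polynomials agree on at most $k$ points. Hence $\mathbb E_uy_u^2\le1/H^2$. By convexity, $\|y\|\le1/H$ for all policies in the region.

*Upper bound.* Any two policies in a region $i\ne i^*$ thus have outcome laws within $1/H$ in total variation. Fix one policy in each such region and treat it as a single symbol. Apply Lemma 2 to these symbols and the $O(n^{k+C})$ outcomes of region $i^*$.

*Hiding.* Take $\varepsilon=1$. For each copy and right vertex, independently draw a uniform polynomial $f$ of degree at most $k$ with a prescribed coefficient of $X^k$. Set $v_u=\chi(z'f(z))$. For a decoy the coefficient is zero. For a key it is the label of the vertex in a fixed satisfying labeling.

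In both cases the values of $f$ at any $k$ distinct points are independent and uniform. The two tapes can therefore be coupled unless some copy occurs more than $k$ times. Since $m/b=8/n$, this has probability at most $b(m/b)^{k+1}=8^{k+1}/n$. This proves (a).

Under a key, some policy earns reward $1$. By (1), an episode outside region $i^*$ earns at most $0.55$ in expectation. Regret at most $T/8$ therefore limits the expected fraction of such episodes to $0.28$. By Markov's inequality, the probability of at most $m$ visits to $i^*$ is at most $0.28/(1-8/b)\le3/8$. This proves (b). ∎

#### A.2.4. Proofs for Section 3.4

**Proof of Proposition 7.** Throughout, $y$ denotes the mean signs in a controlled episode.

*Geometry.* Let $\mathcal Y_h$ be the set of vectors that the ball gadget can produce on a subtree of height $h$ entered with the flag on. Then $\mathcal Y_0=[-1,1]$ and

$$\mathcal Y_{h+1}=\operatorname{conv}\bigcup_{(\alpha_0,\alpha_1)}\alpha_0\mathcal Y_h\times\alpha_1\mathcal Y_h.$$

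Every nonnegative pair of Euclidean norm at most $1-2/H$ is dominated by an available pair, as one sees by rounding up. By induction, $\mathcal Y_h$ lies between the Euclidean balls of radii $(1-2/H)^h$ and $1$. So in each group separately the learner can produce any vector of norm at most $\varrho=(1-2/H)^{\log_2N}$. Note that $1-\varrho=O(\ln n/H)$.

In a block of the formula gadget, a deterministic policy assigns to each clause $C$ a vector $x^C\in\{\pm1\}^{nk}$ that represents an assignment satisfying $C$. The mean signs are $(1+\gamma)\bar x/\sqrt N$, where $\bar x=\frac1n\sum_Cx^C$.

If the formula is unsatisfiable, the vectors $x^C$ are not all equal. Some coordinate of $\bar x$ then has magnitude at most $1-2/n$, so $\|\bar x\|_2^2\le nk(1-2\gamma)$. Since $(1+\gamma)^2(1-2\gamma)\le1$, outside region $i^*$ every group of $y$ has Euclidean norm at most $1$.

*Upper bound.* Free episodes give all policies the same expected reward. It therefore suffices to bound the regret of the outcome laws chosen for controlled play, summed over all $T$ episodes. In region $i$, the reward of $y$ is $a_{t,i}+\langle g_{t,i},y\rangle$, where

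$$a_{t,i}=\frac1{2b}\sum_{u,\sigma}r_t(i,u,\sigma),\qquad g_{t,i,u}=\frac{r_t(i,u,+1)-r_t(i,u,-1)}{2b}.$$

Define unbiased estimates $\hat a_{t,i}$ and $\hat g_{t,i}$ by substituting

$$\hat r_t(\omega)=4b^2r_t(\omega)\mathbb 1\{t\text{ is free},\ \omega_t=\omega\}.$$

These are independent across episodes and do not depend on the learner's choices. They satisfy $\mathbb E\hat a_{t,i}^2\le2b$ and $\mathbb E\,\hat g_{t,i}\hat g_{t,i}^\top\preceq2\,\mathrm{Id}$.

Divide time into $\kappa^2$ phases of length $\tau=\kappa^{36}$. In a given phase, let

$$Y_i=\sum_ta_{t,i}+\varrho\sum_{j=1}^c\Big\|\sum_tg_{t,i}^{(j)}\Big\|_2,$$

where $(j)$ denotes restriction to group $j$. This is the best total reward in region $i$ using balls of radius $\varrho$. The learner has four components.

**Step 1: a baseline.** In each group of each region, run projected gradient ascent on the ball of radius $\varrho$, using $\hat g$ and restarting from zero in each phase. Its expected regret is at most $\sqrt{2N\tau}$ per group, and hence $\sqrt{2bc\tau}$ per region.

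Combine the $b$ resulting policies by exponential weights, estimating their losses from free episodes. These estimates lie in $[0,4b]$ and have mean at most $1$, so the extra regret is at most $\sqrt{8b\tau\ln b}$. For large $n$, the baseline thus has expected reward at least $\max_iY_i-\Lambda$, where $\Lambda=2\sqrt{bc\tau}$.

**Step 2: estimating $Y_i$.** Fix a region and a group, and drop their indices. Put $G=\sum_tg_t$ and $U=\sum_{t\ne t'}\langle\hat g_t,\hat g_{t'}\rangle$. With $\zeta_t=\hat g_t-g_t$,

$$U-\|G\|_2^2=-\sum_t\|g_t\|_2^2+2\sum_t\langle\zeta_t,G-g_t\rangle+\sum_{t\ne t'}\langle\zeta_t,\zeta_{t'}\rangle.$$

Here $\|g_t\|_2\le1$, and the $\zeta_t$ are independent and centered with covariance at most $2\,\mathrm{Id}$. Hence

$$\mathbb E\big(U-\|G\|_2^2\big)^2=O\big(\tau\|G\|_2^2+N\tau^2\big).$$

Estimate $\|G\|_2$ by $\sqrt{\max(U,0)}$. The error is at most $\big|U-\|G\|_2^2\big|^{1/2}$, and also at most $\big|U-\|G\|_2^2\big|/\|G\|_2$. Use the first bound when $\|G\|_2^2\le\sqrt N\tau$, and the second otherwise. In both cases the expected error is $O(N^{1/4}\sqrt\tau)$.

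Substitute these estimates and $\hat a$ into the definition of $Y_i$. Since $cN^{1/4}=\sqrt b$, the result $\hat Y_i$ satisfies

$$\mathbb E|\hat Y_i-Y_i|=O(\sqrt{b\tau}).\tag{3}$$

**Step 3: playing a phase.** At the start of the phase, draw two regions $I,I'$ independently in proportion to weights $w_i$, which are initially all $1$. Apply Lemma 2 to the outcomes of regions $i^*,I,I'$, together with one symbol meaning "follow the baseline". There are at most $6b+1$ symbols.

Let $W$ be the expected reward in the phase, given the past and $I,I'$. Then $W$ is at most $O(\sqrt{b\tau\ln b})$ below the reward of any policy in region $i^*$. Moreover, for every $i$,

$$Y_i-W\le\min\{Y_i-\max(Y_I,Y_{I'}),\ \Lambda\}+O(\sqrt{b\tau\ln b}).\tag{4}$$

**Step 4: updating the weights.** After the phase, let

$$Z_i=\min\{\hat Y_i-\max(\hat Y_I,\hat Y_{I'}),\ \Lambda\},$$

and multiply $w_i$ by $2^{Z_i/\Lambda}$. We claim that the expected total weight does not increase.

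Condition on the past and on $\hat Y$, which is independent of $I,I'$. The expected growth factor is the expected multiplier of a third independent draw from the weights. Let $x$ be the gap between the two largest estimates of the three draws, divided by $\Lambda$ and capped at $1$. By exchangeability, the factor is at most $\mathbb E(2^x+2\cdot2^{-x})/3$. This is at most $1$, because $x\in[0,1]$.

Thus every final weight has expectation at most $b$. By Jensen's inequality, the sum of $\mathbb EZ_i$ over phases is at most $\Lambda\log_2b$. Together with (3) and (4), this gives

$$\sum_{\text{phases}}(Y_i-\mathbb EW)=O\big(\Lambda\ln b+\kappa^2\sqrt{b\tau\ln b}\big)=O(\kappa^{26}\ln n).$$

Some best policy chooses a single region. If that region is $i^*$, Step 3 gives the required bound. Otherwise its reward is at most $\sum_{\text{phases}}Y_i+(1-\varrho)T$, and $(1-\varrho)T=O(\kappa^{26}\ln n)$.

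*Hiding.* Take $\varepsilon=1/(4n\kappa^7)$, so that $2\varepsilon^2m/b=n^{-2}$. A decoy is a uniform sign vector. A key represents a fixed satisfying assignment in every block, with each $k$-tuple of shares drawn independently and uniformly subject to its product.

Condition on the positions of the first $m$ tape entries, and let $m_u$ count the entries at $u$. Let $\hat v_u$ be the posterior mean of $v_u$ under the decoy law. Each entry carries at most $\varepsilon^2$ nats of information about $v_u$. Pinsker's inequality therefore gives $\mathbb E\hat v_u^2\le2\varepsilon^2m_u$.

For one tuple of shares, the likelihood ratio of key to decoy is $1\pm\prod_u\hat v_u$. Bounding the KL divergence by the $\chi^2$ divergence, the tuple contributes at most $\prod_u2\varepsilon^2m_u$. Tuples are independent under both laws, and $\mathbb E\prod_um_u\le(m/b)^k$. The total divergence is thus at most $bn^{-2k}=n^{-256}$. This proves (a).

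Under a key $v$, the formula gadget can produce $y=(1+\gamma)v/\sqrt N$. By (1), this earns $\frac12+\frac{\varepsilon(1+\gamma)}{2\sqrt N}$ in a controlled episode, which is optimal. By Cauchy–Schwarz, a controlled episode outside region $i^*$ earns at most $\frac12+\frac{\varepsilon}{2\sqrt N}$. Set

$$\Gamma=\frac{T}{100}\cdot\frac{\varepsilon\gamma}{2\sqrt N}=\frac{\kappa^{27}}{800kn^3}.$$

Regret at most $\Gamma$ allows at most $T/100$ controlled episodes outside $i^*$ in expectation. With probability at least $0.9$, there are at most $T/6$ of these and at least $T/3$ controlled episodes in all. Since $T/6>m$, (b) follows. ∎

### A.3. Proofs for Section 4

**Proof of Theorem 8.** Let $\mu,\mu'\in K$ attain the diameter. Take $\ell_t=(\mathbf 1+\xi_t\operatorname{sign}(\mu-\mu'))/2$ with independent uniform signs $\xi_t$. Every learner has expected cost $LT/2$. The better of $\mu$ and $\mu'$ improves on this by $\frac\Delta4\mathbb E|\sum_t\xi_t|\ge\Delta\sqrt{T/32}$.

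For the upper bound, fix $\mu_0\in K$ and let $p=1+1/\ln d$. The regularizer $\frac12\|\mu-\mu_0\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$, and is at most $\Delta^2/2$ on $K$. Costs have dual norm at most $e$. Following the regularized leader therefore has regret at most $\Delta^2/(2\eta)+\eta e^2T\ln d$ (Shalev-Shwartz, 2012). This gives the claim if $\Delta$ is known within a factor of two.

Dynamic programming computes the largest range $\Delta_0$ of a single coordinate over $K$, and $\Delta_0\le\Delta\le d\Delta_0$. Assume $\Delta_0>0$, since otherwise the regret is zero. Run one copy of the algorithm for each of the $O(\ln d)$ guesses $2^j\Delta_0$, and combine the copies by AdaHedge.

With $k$ experts whose losses differ by at most $B$ in each round, AdaHedge has regret $O(B\sqrt{T\ln k})$ without knowing $B$ (de Rooij et al., 2014). Here $B\le\Delta$. Finally, the ellipsoid method computes each iterate within $\Delta_0/T$ in $\ell_1$ in polynomial time. Iterates depend only on cumulative costs, so these errors add at most $\Delta$ to the regret. ∎

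### A.4. Proofs for Section 5

**Proof of Theorem 9.** Choose $J\ge\max(8,9/\epsilon)$ and $s$ as in Proposition 4. Let $M_\varphi=M(G_\varphi,J)$, so that $L=J+2$. Repeating the list of constraints if necessary, we have $n\le d\le n^{O(1)}$.

*Upper bound.* Let $\varphi$ be uniquely satisfiable. Classify policies by their vector $\theta$, rounded down to multiples of $1/J$. There are at most $(J+1)^J$ classes. Two policies in one class have $\|y-y'\|\le11/J$, so their outcome laws are within $6/J$ in total variation. Apply Lemma 2 with one representative of each class as a symbol. By Lemma 1,

$$R_T^*(M_\varphi)\le8T+O(\sqrt T),$$

where the hidden constant depends only on $J$. This is at most $\epsilon LT$ once $T$ exceeds a constant $T_0$.

*Lower bound.* Valiant & Vazirani (1986) give a randomized polynomial-time reduction from satisfiability to distinguishing uniquely satisfiable formulas from unsatisfiable ones. By (S), there is thus $\beta_1>0$ such that the latter problem has no randomized algorithm running in time $2^{O(n^{\beta_1})}$.

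Consider the following test, which runs in that time. Draw one random string for the learner and the transitions. For each $T\le n^{\beta_1}$ and each sequence of $T$ reward bits, simulate $\mathsf A$ on $G_\varphi$ with those bits as feedback. Compute $\|y_t\|$ for every policy it selects, and accept if any of these values is at least $1/2$. By Proposition 4, the test never accepts an unsatisfiable formula.

Suppose that $\varphi$ is uniquely satisfiable and that $R_T(\mathsf A,M_\varphi)<LT/10$ for some $T\le n^{\beta_1}$. Lemma 1 gives $R_T(\mathsf A,G_\varphi)<T/8$. Under the $(v,1)$-rewards of the key $v$, the best policy earns $1$. By (1),

$$\mathbb E\,\frac1T\sum_t\|y_t\|\ge\frac34.$$

With probability at least $1/2$, some $\|y_t\|$ is therefore at least $1/2$. One of the enumerated bit sequences reproduces this run, so the test accepts with probability at least $1/2$.

By the choice of $\beta_1$, this cannot happen for all but finitely many uniquely satisfiable formulas. Hence infinitely many of them have regret at least $LT/10$ for every $T\le n^{\beta_1}$. Choose $\beta$ so that $d^\beta\le n^{\beta_1}$. ∎

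**Proof of Theorem 10.** Use the games of Section 3.3 with $H\ge\max(10,4/\epsilon)$, and let $M=M(G_\Phi,H)$. Then $L=H+2$ and $n^{2k}\le d=O(n^{2k+C})$.

For large $n$ and all $T\ge n^{k+C+1}$, Lemma 1 and Proposition 6 give $R_T^*(M)\le4T\le\epsilon LT$. At $T=n^{2k-1}$, Lemma 5 supplies infinitely many admissible lists with $R_T(\mathsf A,M)>HT/8\ge LT/10$. Since $C$ does not depend on $k$, a large enough $k$ gives both exponents. ∎

**Proof of Theorem 11.** Use the games of Section 3.4, and let $M=M(G_\Phi,H)$. The front has $O(\ln n)$ layers and $O(b^2H)$ state-action pairs. The paths add $2b^2H$ pairs. Hence $d=\Theta(\kappa^{36})$, and $d\le T\le d^2$ for large $n$.

Lemma 1 and Proposition 7 give $R_T^*(M)=O(\kappa^{38}\ln n)$. Lemma 5 supplies infinitely many admissible lists with $R_T(\mathsf A,M)=\Omega(\kappa^{39}/n^3)$. The ratio of these bounds is $\Omega(n^{61}/\ln n)$, while $d^{1/40}=O(n^{57.6})$. ∎
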